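# Decentralized Bisimilarity Control with Nondeterministic Supervisors: A Complete Classification of Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Lin and Chen gave conditions under which deterministic local supervisors can make a discrete event system bisimilar to a specification, and left open the case of nondeterministic supervisors. This paper determines the decidability and complexity of that case for every architecture with conjunctive, disjunctive or mixed decision fusion. An architecture fixes the nonempty sets of event classes that each supervisor observes and controls. The input consists of the events and a finite nondeterministic plant and specification, and supervisors change state only on events they observe. After redundant supervisors are removed, three cases remain. With one supervisor the problem is EXPTIME-complete. With several supervisors in a *layered* architecture it is TOWER-complete: finite supervisors suffice, but their size can be a tower of exponentials of linear height. Every other architecture is undecidable. In particular, for two fully observing supervisors with overlapping, incomparable control sets, the problem is decidable but nonelementary under conjunctive fusion, and undecidable under disjunctive fusion.

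## 1. INTRODUCTION

In a decentralized discrete event system, several local supervisors watch a plant and vote on which events may occur. A fusion rule turns their votes into one decision. Rudie and Wonham (1992) treated conjunctive fusion, and Yoo and Lafortune (2002) treated disjunctive fusion and a general architecture that mixes the two. When a regular language must be achieved exactly, the two rules have dual theories, and both existence problems are decidable.

Branching behavior calls for bisimilarity in place of language equivalence, and supervisors then gain power from nondeterminism. For one supervisor, small model theorems were proved by Zhou, Kumar and Jiang (2006) and Zhou and Kumar (2007). Existence conditions were given by Takai (2019) and extended by Wang et al. (2026). Sun, Lin and Chen (2011) introduced the decentralized problem for the three fusion architectures. They studied deterministic supervisors and proposed the nondeterministic case for future work.

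Known negative results do not settle this case. Those of Tripakis (2004) and Thistle (2005) concern language requirements, and that of Yin (2026) uses exclusive-or fusion. Arnold and Walukiewicz (2008) study nondeterministic controllers for μ-calculus requirements. Finkbeiner and Schewe (2005), building on Pnueli and Rosner (1990), classify architectures for temporal logic synthesis. A logical requirement leaves the controllers free to display a solution of a hard problem. A bisimilarity requirement prescribes the entire supervised behavior in advance.

This paper resolves the nondeterministic case, and its contributions are threefold. Firstly, we show that a nondeterministic plant can test information stored in individual supervisors without revealing it in the supervised behavior. Secondly, we identify the decidable architectures and their exact complexity. The centralized small model theorems have no elementary analogue, even for two supervisors that observe every event. Thirdly, we prove that all other architectures are undecidable. Incomparable observations are only one of three causes. The other two arise from the private choices of the supervisors, and one of them breaks the duality between conjunctive and disjunctive fusion.

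Section 2 fixes notation, and Section 3 states the problem and the classification. Section 4 develops the tests behind all lower bounds. Sections 5, 6 and 7 treat centralized, layered and non-layered architectures. Section 8 gives examples and Section 9 concludes.

## 2. Preliminary

An automaton is a tuple $G=(X,\Sigma,\alpha,x_0,X_m)$ with $\alpha:X\times\Sigma\to2^X$ and marked states $X_m$. A state *offers* $\sigma$ if it has a $\sigma$-transition. In the product $\|$ of automata over $\Sigma$, all components move on every event, and a state is marked if all its components are.

A bisimulation relates states that agree on marking and can match each other's transitions by equally labeled transitions with related targets. Bisimilarity is written $\cong$, and automata are bisimilar if their initial states are. We write $x\sim_0x'$ if the two states agree on marking. We write $x\sim_{l+1}x'$ if, in addition, they can match each other's transitions with $\sim_l$-related targets. Each $\sim_l$ is an equivalence preserved by products.

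The next lemma is due to Jančar, Kučera and Mayr (2001).

**Lemma 1.** *Let $R$ have $h$ states. If the initial states of $H$ and $R$ are $\sim_h$-equivalent, and every reachable state of $H$ is $\sim_h$-equivalent to a state of $R$, then $H\cong R$.*

**Proof.** On $R$ the relations $\sim_{h-1}$ and $\sim_h$ coincide. Let $z$ be reachable and $z\sim_hq$. Their transitions match with targets $z'\sim_{h-1}q'$. Choose $q''\sim_hz'$ in $R$. Then $q''\sim_{h-1}q'$, so $z'\sim_hq''\sim_hq'$. Hence $\sim_h$ is a bisimulation between the reachable part of $H$ and $R$. ∎

We write $\mathbf0$ for a state without transitions, $\sigma.P$ for a state with a single $\sigma$-transition to $P$, and $P+P'$ for a state with the transitions of both $P$ and $P'$. All states built in this way are marked.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. TOWER is the class of problems decidable in time $\mathrm{tow}(e(m))$ for some elementary function $e$. Completeness for TOWER is under elementary reductions (Schmitz, 2016).

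## 3. Problem Formulation

### 3.1. Supervised System

**Definition 1.** An *architecture* consists of a set $I=\{1,\dots,n\}$ of supervisors, a finite set of event classes, and nonempty sets $O_i$ and $C_i$ of classes observed and controlled by each $i\in I$. Each class is declared *conjunctive* or *disjunctive*.

An *instance* consists of a finite event set $\Sigma$ with a class for each event, a finite plant $G=(X,\Sigma,\alpha,x_0,X_m)$ and a finite specification $R=(Q,\Sigma,\delta,q_0,Q_m)$. Its size is $m=|X|+|Q|+|\Sigma|$. The events observed and controlled by $i$ form $\Sigma_{oi}$ and $\Sigma_{ci}$, and $P_i$ is the projection onto $\Sigma_{oi}^*$.

**Definition 2.** A *local supervisor* is a tuple $S_i=(Y_i,\beta_i,y_{0i},\psi_i)$, where $Y_i$ may be infinite. The successor sets $\beta_i(z,\sigma)\subseteq Y_i$ are nonempty, and $\beta_i(z,\sigma)=\{z\}$ for $\sigma\notin\Sigma_{oi}$. In state $z$ the supervisor *votes for* the events in $\psi_i(z)\subseteq\Sigma_{ci}$ and against the rest of $\Sigma_{ci}$.

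A *configuration* is a tuple $y\in\prod_iY_i$, and its *$\sigma$-successors* are the elements of $\prod_i\beta_i(y_i,\sigma)$. An event without controllers is always *enabled*. A conjunctive event is enabled at $y$ if all its controllers vote for it, and a disjunctive event if some controller does. A supervisor votes *neutrally* if it votes for conjunctive events and against disjunctive ones.

**Definition 3.** The *supervised system* has states $x|y$, marked when $x\in X_m$, and initial state $x_0|y_0$. It has a $\sigma$-transition from $x|y$ to $x'|y'$ when $\sigma$ is enabled at $y$, $x'\in\alpha(x,\sigma)$, and $y'$ is a $\sigma$-successor of $y$. The supervisors are a *solution* if $x_0|y_0\cong q_0$.

The control problem of a fixed architecture is the following: *given an instance, does it have a solution?*

**Remark 1.** This is the framework of Sun et al. (2011) with nondeterministic $\beta_i$, except that they also allow $\beta_i$ to be undefined on controllable events. Under conjunctive fusion that amounts to a vote against. Under disjunctive fusion it would be a veto overriding the fusion rule, which we exclude.

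### 3.2. Classification of Architectures

Supervisor $i$ *dominates* $j\ne i$ if $O_j\subseteq O_i$ and $C_j\subseteq C_i$. An architecture is *reduced* if no supervisor is dominated.

**Lemma 2.** *Deleting one dominated supervisor changes neither the existence of a solution nor the existence of a finite solution.*

**Proof.** If $i$ dominates $j$, it can run both automata and cast their fused vote. Conversely, $j$ can be restored as a one-state supervisor that votes neutrally. ∎

**Definition 4.** A reduced architecture is *layered* if its supervisors can be numbered so that

1. $O_1\supseteq O_2\supseteq\dots\supseteq O_n$;
2. $C_i\subseteq O_i$ for all $i\ge2$;
3. no disjunctive class has two controllers.

**Theorem 1.** *Fix a reduced architecture.*

1. *If $n=1$, the control problem is EXPTIME-complete.*
2. *If $n\ge2$ and the architecture is layered, the problem is TOWER-complete. Solvable instances of size $m$ have solutions with at most $\mathrm{tow}(O(m))$ states. There are solvable instances of size $O(N)$ in which every solution has two supervisors with at least $\mathrm{tow}(N)$ states each.*
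3. *If the architecture is not layered, both the existence of a solution and the existence of a finite solution are undecidable. Some solvable instances have no finite solution.*

The three parts are proved in Sections 5, 6 and 7.

**Corollary 1.** *Let two supervisors observe every class, and let $C_1$ and $C_2$ be incomparable. The control problem is undecidable if $C_1\cap C_2$ contains a disjunctive class, and TOWER-complete otherwise.*

## 4. Testing Local Supervisors

Fix a reduced architecture. The instances built below use four disjoint kinds of events: *moves*, *queries*, *display events* and *tags*. Tags may have any class, and their transitions always lead to $\mathbf0$.

A state is *$\Theta$-tagged* if it offers no tag and each of its successors offers exactly one tag, which lies in $\Theta$. Suppose that $V_l$ and $Z_l$ are $\Theta_l$-tagged, with the sets $\Theta_l$ pairwise disjoint. Then

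$$\Big(\sum_lV_l\Big)\Big|y\;\cong\;\sum_lZ_l\quad\Longleftrightarrow\quad V_l|y\cong Z_l\ \text{ for all }l.\tag{1}$$

Indeed, a successor of $Z_l$ offers a tag in $\Theta_l$, and no successor of $V_k|y$ with $k\neq l$ does. The same equivalence holds without supervisors. If $\#.\mathbf0$ is added to both sums for a tag $\#$, the only additional condition is that $\#$ is enabled at $y$.

### 4.1. Probes

**Definition 5.** A *probe* $\pi$ consists of plant states $V,U^0,U^1$ and specification states $Z^0\not\cong Z^1$, all $\Theta$-tagged for a set $\Theta$ called the tags of $\pi$. For all supervisors and every configuration $y$, one of the following must hold.

- (a) $U^0|y\cong Z^0$, $U^1|y\cong Z^1$, and $V|y\cong Z^b$ for some $b$. Then $y$ is *proper* for $\pi$, with *value* $\pi(y)=b$.
- (b) None of $V|y$, $U^0|y$, $U^1|y$ is bisimilar to $Z^0$ or $Z^1$.

Thus $V$ reads a bit from the supervisors, while $U^0$ and $U^1$ imitate the two readings whatever the bit is. The imitations will be used to hide the bit.

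**Lemma 3.** *Let $u$ be a query and $\Delta=\{a,b,c\}$ a set of three display events. There is a probe whose value at a proper $y$ is 1 iff $c$ is disabled at some $u$-successor of $y$. Moreover, $y$ is proper if $u$ and all tags are enabled everywhere, and the subsets of $\Delta$ enabled at the $u$-successors of $y$ form one of the families*

$$\mathcal F_0=\{\Delta,\{a,c\},\{b,c\}\},\qquad\mathcal F_1=\mathcal F_0\cup\{\{a,b\}\}.$$

**Proof.** Take fresh tags $\#_1,\#_2$. For $E\subseteq\Delta$ put $[k,E]=\#_k.\mathbf0+\sum_{e\in E}e.\mathbf0$. Define

$$U^0=\sum_{k=1,2}\ \sum_{|E|=2}u.[k,E],\qquad Z^0=\sum_{k=1,2}\ \sum_{1\le|E|\le2}u.[k,E],$$

$$U^1=U^0+u.[1,\emptyset],\qquad Z^1=Z^0+u.[1,\emptyset],\qquad V=U^0+u.[1,\{c\}].$$

Let $\mathcal F$ be the family of subsets of $\Delta$ enabled at the $u$-successors of $y$. Consider three conditions:

- $u$ is enabled at $y$;
- both tags are enabled at every $u$-successor;
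- the sets $E\cap F$, with $|E|=2$ and $F\in\mathcal F$, are exactly the subsets of $\Delta$ of size 1 or 2.

Under these conditions $U^0|y\cong Z^0$ and $U^1|y\cong Z^1$. The extra summand of $V$ contributes $[1,\{c\}]$, which is already present, where $c$ is enabled. It contributes $[1,\emptyset]$ where $c$ is disabled. So (a) holds with the stated value.

Conversely, suppose (b) fails. Then $u$ is enabled. Every successor of $Z^0$ and $Z^1$ offers a tag, which gives the second condition. Comparing the successors that offer $\#_2$ gives the third. Finally, both $\mathcal F_0$ and $\mathcal F_1$ satisfy the third condition. ∎

A *term* is a nonempty conjunction of literals $\pi$ or $\neg\pi$ over probes with pairwise disjoint tags.

**Lemma 4.** *Let $\tau$ be a term with $k$ literals and $\sigma$ a move or query. There is a probe $\Diamond_\sigma\tau$, with one fresh tag and $O(2^k)$ new states, that has the following properties. A configuration $y$ is proper iff $\sigma$ is enabled at $y$ and every $\sigma$-successor enables the tag and is proper for all probes of $\tau$. The value is 1 iff some $\sigma$-successor satisfies $\tau$.*

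**Proof.** Index the states of the probes of $\tau$ by $l=1,\dots,k$, and let $v^*\in\{0,1\}^k$ be the vector satisfying $\tau$. For $v\in\{0,1\}^k$ put

$$U_v=\#.\mathbf0+\sum_lU_l^{v_l},\qquad Z_v=\#.\mathbf0+\sum_lZ_l^{v_l},\qquad V_*=\#.\mathbf0+\sum_lV_l.$$

By (1), the $Z_v$ are pairwise non-bisimilar. Define

$$U^0=\sum_{v\ne v^*}\sigma.U_v,\quad U^1=\sum_v\sigma.U_v,\quad V=U^0+\sigma.V_*,\quad Z^0=\sum_{v\ne v^*}\sigma.Z_v,\quad Z^1=\sum_v\sigma.Z_v.$$

Under the stated conditions, every $\sigma$-successor $y'$ satisfies $U_v|y'\cong Z_v$ for all $v$. It also satisfies $V_*|y'\cong Z_w$, where $w$ is its vector of values. This gives (a) with the stated value.

If (b) fails, then $\sigma$ is enabled. Fix $v\ne v^*$. For each $\sigma$-successor $y'$, the state $U_v|y'$ is bisimilar to some $Z_w$. By (1), $\#$ is enabled at $y'$ and $U_l^{v_l}|y'\cong Z_l^{w_l}$ for every $l$. Hence $y'$ is proper for every probe of $\tau$. ∎

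**Remark 2.** Padding with alternative successors is familiar from bisimulation gadgets (Balcázar, Gabarró and Sántha, 1992; Jančar and Srba, 2008). Here the padding itself runs under the unknown supervisors, which is why Lemma 3 is needed.

### 4.2. Local Atoms

Several supervisors may influence the probe of Lemma 3. We now construct probes, called *atoms*, whose values belong to a single *owner*.

**Lemma 5.** *For any finite list of names $p$, each with an owner in $I$, there are probes $p$ with disjoint tags, each using $O(1)$ states and events and no moves, such that the following hold.*

1. *For arbitrary supervisors, each atom $p$ with owner $i$ has a labeling $\bar p:Y_i\to\{0,1\}$ such that $p(y)=\bar p(y_i)$ at every proper $y$.*
2. *Suppose supervisors are given on the moves alone, with arbitrary labelings $\bar p$. By adding finitely many states, they can be extended to all events so that all tags are always enabled, and every configuration $y$ of original states is proper for each $p$, with $p(y)=\bar p(y_i)$.*

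**Proof.** Fix $p$ with owner $i$. All events introduced for $p$ are fresh. For every $j\in I$ choose classes $o_j\in O_i$ and $c_j\in C_i$. Since $i$ is not dominated, we can arrange that $o_j\notin O_j$ or $c_j\notin C_j$ whenever $j\ne i$.

Take a triple $\Delta_j$ of display events of class $c_j$, and four queries $u_{j,\xi}$ of class $o_j$, indexed by $\xi\in\{0,1,e,e'\}$. Let $B_{j,\xi}$ be the probe of Lemma 3 for $u_{j,\xi}$ and $\Delta_j$, and let $d_j\in\Delta_j$ be the event that all four test. Take one more query $u$ of class $o_i$. Let $\omega$ be the conjunction of the literals

$$\neg\Diamond_uB_{j,0},\qquad\neg\Diamond_u\neg B_{j,1}\qquad(j\in I),$$

$$\neg\Diamond_u(B_{i,\xi}\wedge\neg B_{j,\xi}),\qquad\neg\Diamond_u(\neg B_{i,\xi}\wedge B_{j,\xi})\qquad(j\ne i,\ \xi\in\{e,e'\}),$$

$$\Diamond_u(B_{i,e}\wedge B_{i,e'}),\qquad\Diamond_u(\neg B_{i,e}\wedge\neg B_{i,e'}).$$

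Start with the probe $\Diamond_u(B_{i,e}\wedge\neg B_{i,e'})$. Add the states $V$ of all probes in $\omega$ as summands to each of its three plant states. Add the states $Z^b$ prescribed by $\omega$ to each of its two specification states. By (1), the result $p$ is a probe. It has the same value as before, but a proper configuration must now also be proper for the probes of $\omega$ and satisfy $\omega$.

(1) Let $y$ be proper, and let $\mathcal B$ be the product set of its $u$-successors. For a controller $k$ of $d_j$ and $z\in Y_k$, let $\nu_k^{j,\xi}(z)=1$ iff some $u_{j,\xi}$-successor of $z$ votes against $d_j$. On $\mathcal B$, the value $B_{j,\xi}$ is the OR of these functions if $c_j$ is conjunctive, and their AND if $c_j$ is disjunctive.

For $j\ne i$, we claim that $B_{j,\xi}$ is independent of coordinate $j$ on $\mathcal B$. This is clear if $c_j\notin C_j$. Otherwise $j$ does not observe the four queries, so $\nu_j^{j,\xi}$ does not depend on $\xi$. In the OR case it is identically 0 on $\mathcal B$, because $B_{j,0}=0$ there. In the AND case it is identically 1, because $B_{j,1}=1$. This proves the claim.

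Let $\xi\in\{e,e'\}$. By $\omega$, $B_{i,\xi}=B_{j,\xi}$ on $\mathcal B$ for all $j$, so $B_{i,\xi}$ is independent of every coordinate other than $i$. It also takes both values on $\mathcal B$. In the OR case, start at a point with value 0 and vary a coordinate $k\ne i$. This shows that $\nu_k^{i,\xi}$ vanishes on $\mathcal B$. The AND case is dual. Hence $B_{i,\xi}(y')=\nu_i^{i,\xi}(y_i')$ on $\mathcal B$. We may therefore put $\bar p(z)=1$ iff some $z'\in\beta_i(z,u)$ has $\nu_i^{i,e}(z')=1$ and $\nu_i^{i,e'}(z')=0$.

(2) All supervisors always vote for the tags and queries they control. On the display events of $p$, all except the owner vote neutrally. On $u$, the owner goes from an original state $z$ to new states $(e,e')=(0,0)$ and $(1,1)$, and also to $(1,0)$ if $\bar p(z)=1$. From such a state, $u_{j,\xi}$ leads to one new state for each $F\in\mathcal F_b$, where $b$ is the value of $\xi$. That state votes for exactly $F$ within $\Delta_j$. All remaining transitions are self-loops. Lemmas 3 and 4 show that $\omega$ holds and that $p$ has the required value. ∎

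We say that a state $z$ *carries* $p$ if $\bar p(z)=1$.

### 4.3. From Probes to Instances

A *skeleton* consists of the following data:

- finite automata $D$ and $F$ over the moves, with $D$ deterministic;
- a map $r\mapsto d(r)$ from $F$ to $D$ preserving the initial state and transitions;
- for each state $d$ of $D$, a finite set $\Pi(d)$ of probes with disjoint tags;
- for each state $r$ of $F$, values $v(r,\pi)$ for the probes $\pi\in\Pi(d(r))$.

With a fresh tag $\sharp$, it defines plant and specification states

$$\hat d=\sharp.\mathbf0+\sum_{d\xrightarrow\sigma d'}\sigma.\hat d'+\sum_{\pi\in\Pi(d)}V_\pi,\qquad\hat r=\sharp.\mathbf0+\sum_{r\xrightarrow\sigma r'}\sigma.\hat r'+\sum_{\pi\in\Pi(d(r))}Z_\pi^{v(r,\pi)}.$$

The initial states of $D$ and $F$ give the initial states of an instance. Write $y\models r$ if $\widehat{d(r)}|y\cong\hat r$.

**Lemma 6.** *The relation $\models$ is the largest relation in which every related pair $(y,r)$ satisfies the following.*

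- **(K1)** *$\sharp$ is enabled at $y$, and $y$ is proper for each $\pi\in\Pi(d(r))$, with value $v(r,\pi)$.*
- **(K2)** *A move $\sigma$ offered by $d(r)$ is enabled at $y$ iff $r$ offers it. In that case, every $\sigma$-successor of $y$ is related to some $\sigma$-successor of $r$, and conversely.*

**Proof.** The two middle sums are $\{\sharp\}$-tagged, so (1) shows that $\models$ has both properties. Conversely, for any relation with these properties, the pairs $(\widehat{d(r)}|y,\hat r)$ together with $\cong$ form a bisimulation. ∎

A *formula* is a probe built from atoms by operators $\Diamond_\sigma$ with $\sigma$ a move. On labeled supervisors it has its usual modal truth value, computed from successors without regard to votes. By Lemmas 4 and 5, this is its value at proper configurations. The truth value depends only on the states of the owners of its atoms.

For a move $s$, put $Y_i^t=\beta_i(y_{0i},s^{t+1})$, and call $\prod_iY_i^t$ *level $t$*.

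**Lemma 7.** *Let $\iota$ be a term of formulas and $\Phi$ a finite set of such terms. Consider the property that some configuration of level 0 satisfies $\iota$, and no configuration of any level satisfies a term of $\Phi$. There is an instance such that every solution has this property, and any labeled supervisor automata over the moves with this property extend to a solution. If all terms involved have boundedly many literals, the instance is constructible in polynomial time, and its size is linear in $|\Phi|$ and the number of distinct subformulas.*

**Proof.** Let $D=F$ be $0\xrightarrow s1\xrightarrow s1$. Prescribe $\Diamond_s\tau=0$ at both states for all $\tau\in\Phi$, and $\Diamond_s\iota=1$ at state 0. In a solution, (K2) relates all configurations of all levels to state 1, and (K1) gives the property. Conversely, let all supervisors vote for all moves they control, and apply Lemma 5(2). Relating $y_0$ to 0 and all levels to 1 satisfies (K1) and (K2). ∎

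We present $\Phi$ by *rules*: $\tau\to\ell$ forbids $\tau\wedge\neg\ell$. We write $\Diamond$ for $\Diamond_s$ and $\Box(\tau\to\ell)$ for $\neg\Diamond_s(\tau\wedge\neg\ell)$.

## 5. Centralized Architecture

The upper bound in this section adapts the relation-valued states of Zhou et al. (2006) and Takai (2019) to the present model.

**Theorem 2.** *For $n=1$, the control problem is EXPTIME-complete.*

**Proof.** (Upper bound) A *node* is a pair $(\gamma,W)$, where $\gamma\subseteq\Sigma_{c1}$ and $W\subseteq X\times Q$ consists of pairs that agree on marking. Let $\alpha_\gamma$ be $\alpha$ with the events of $\Sigma_{c1}\setminus\gamma$ removed. Call $(\gamma',W')$ a *$\sigma$-candidate* of $(\gamma,W)$ if, for all $(x,q)\in W$ and $x'\in\alpha_\gamma(x,\sigma)$, some $q'\in\delta(q,\sigma)$ has $(x',q')\in W'$. For unobserved $\sigma$, require also that the two nodes are equal.

A set $\mathcal N$ of nodes is *closed* if, for each $(\gamma,W)\in\mathcal N$ and each $\sigma$:

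- there is a $\sigma$-candidate in $\mathcal N$;
- for all $(x,q)\in W$ and $q'\in\delta(q,\sigma)$, some $\sigma$-candidate $(\gamma',W')\in\mathcal N$ and some $x'\in\alpha_\gamma(x,\sigma)$ satisfy $(x',q')\in W'$.

A closed set is a supervisor, with candidates as successors and $\gamma$ as the vote. The pairs $(x|(\gamma,W),q)$ with $(x,q)\in W$ form a bisimulation. Conversely, for any supervisor, the nodes $(\psi_1(y),\{(x,q):x|y\cong q\})$ form a closed set. So a solution exists iff the largest closed set has a node containing $(x_0,q_0)$. Repeated deletion of violating nodes computes this set in exponential time.

(Lower bound) Given basic modal formulas $\varphi_0,\varphi$, it is EXPTIME-hard to decide whether some Kripke structure satisfies $\varphi$ everywhere and $\varphi_0$ somewhere (Fischer and Ladner, 1979; see Blackburn, de Rijke and Venema, 2001). Take an atom $\mathit{real}$ and an atom $p_\chi$ for each subformula $\chi$. Apply Lemma 7 with an observed move $s$, with $\iota=\mathit{real}\wedge p_{\varphi_0}$, and with rules expressing

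$$p_{\neg\chi}\leftrightarrow\neg p_\chi,\quad p_{\chi\wedge\chi'}\leftrightarrow p_\chi\wedge p_{\chi'},\quad p_{\Diamond\chi}\leftrightarrow\Diamond(\mathit{real}\wedge p_\chi),\quad\mathit{real}\to p_\varphi.$$

In a solution, the states in the levels that carry $\mathit{real}$ form a structure in which $p_\chi$ gives the truth value of $\chi$. Conversely, take a suitable structure, and label its worlds by $\mathit{real}$ and their true subformulas. Add a root leading to a world satisfying $\varphi_0$. Add a sink without $\mathit{real}$ as a successor of every world and of itself, and label it according to the rules. Lemma 7 gives a solution. ∎

## 6. Layered Architecture

### 6.1. Existence of Finite Supervisors

The next proof combines Lemma 1 with nested knowledge sets, an idea that goes back to Peterson and Reif (1979).

**Theorem 3.** *In a layered architecture, every solvable instance of size $m$ has a solution with at most $\mathrm{tow}(2m+O(n))$ states per supervisor. Hence the control problem is in TOWER.*

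**Proof.** By Definition 4(3), all events may be treated as conjunctive. Take a solution. Form $\bar S_i$ by deleting the transitions that $S_i$ votes against and marking all states. The supervised system is then $G\|\bar S_1\|\cdots\|\bar S_n$. Conversely, a fully marked automaton arises in this way from a supervisor if its transitions outside $\Sigma_{oi}$ are self-loops and each state offers all events outside $\Sigma_{ci}$.

Let $h=|Q|$, and let $[z]$ be the $\sim_h$-class of $z$ in $\bar S_i$. For classes $t,t'$, write $t\xrightarrow\sigma t'$ if there is a $\sigma$-transition from a member of $t$ to a member of $t'$.

Firstly, we describe reachable states. For $u\in\Sigma_{oi}^*$, let $Y_i(u)$ be the set of states reached by $u$ in $\bar S_i$. Let $B_1(u,z)$ be the set of $x$ such that $(x,z)$ is reached in $G\|\bar S_1$ by a string $w$ with $P_1w=u$. Put $B_i(u,z)=X$ for $i\ge2$. For $i\geq2$, Definition 4(2) makes every event outside $\Sigma_{oi}$ a self-loop at every state of $\bar S_i$. Therefore, for $u\in\Sigma_{o1}^*$,

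$$y_i\in Y_i(P_iu)\text{ for all }i\ \text{ and }\ x\in B_1(u,y_1)\quad\Longrightarrow\quad x|y\text{ is reachable.}\tag{2}$$

Secondly, we summarize observations by finite data. For $u\in\Sigma_{oi}^*$ define

$$\lambda_i(u)=\{([z],B_i(u,z)):z\in Y_i(u)\},$$

$$\kappa_i(u)=\big(\lambda_i(u),\ \{\kappa_{i-1}(v):v\in\Sigma_{o,i-1}^*,\ P_iv=u\}\big),$$

where the second component is empty for $i=1$. An *$i$-chain* is a tuple $(k_i,\dots,k_n)$ of values of $\kappa_i,\dots,\kappa_n$ in which each $k_j$ with $j<n$ belongs to the second component of $k_{j+1}$. Choosing witnesses from $n$ downwards shows that every 1-chain equals $(\kappa_j(P_ju))_j$ for a single $u\in\Sigma_{o1}^*$.

For values of $\kappa_j$, write $k\Rightarrow_\sigma k'$ if $k=\kappa_j(u)$ and $k'=\kappa_j(P_j(u\sigma))$ for some $u\in\Sigma_{oj}^*$. In that case every member of the second component of $k$ has the form $\kappa_{j-1}(v)$ with $P_jv=u$. It has the $\Rightarrow_\sigma$-successor $\kappa_{j-1}(P_{j-1}(v\sigma))$, which lies in the second component of $k'$.

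By downward induction on $i$, we can thus fix an update $c\mapsto c\cdot\sigma$ on $i$-chains that moves every entry along $\Rightarrow_\sigma$ and commutes with deleting the first entry. If $\sigma\notin\Sigma_{oi}$, Definition 4(1) gives $c\cdot\sigma=c$.

Thirdly, we define finite automata $S_i'$ with all states marked. A state is a triple $(t,B,c)$, where $c=(k_i,\dots,k_n)$ is an $i$-chain and $(t,B)$ lies in the first component of $k_i$. The initial state is $([y_{0i}],B_i(\epsilon,y_{0i}),(\kappa_j(\epsilon))_{j\ge i})$. For $\sigma\in\Sigma_{oi}$, there is a transition to every state $(t',B',c\cdot\sigma)$ with $t\xrightarrow\sigma t'$ and $\alpha(B,\sigma)\subseteq B'$. For $\sigma\notin\Sigma_{oi}$, there is a self-loop iff the members of $t$ have one.

We claim that $(t,B,c)\sim_lz$ for all $z\in t$ and $l\le h$, and use induction on $l$. Unobserved self-loops match each other. An observed transition to $(t',B',c\cdot\sigma)$ comes from a transition $\hat z\xrightarrow\sigma\hat z'$ with $\hat z\in t$ and $\hat z'\in t'$. Since $z\sim_h\hat z$, the state $z$ matches it up to $\sim_{l-1}$.

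Conversely, let $z\xrightarrow\sigma z'$ be observed. Let $u$ witness the update of $k_i$, and choose $\hat z\in Y_i(u)$ with $([\hat z],B_i(u,\hat z))=(t,B)$. It has a $\sigma$-successor $\hat z'\sim_{h-1}z'$. Then $([\hat z'],B_i(u\sigma,\hat z'),c\cdot\sigma)$ is a matching successor of $(t,B,c)$. This proves the claim. The case $l=1$ shows that $S_i'$ arises from a supervisor.

Fourthly, consider a reachable state $x|((t_i,B_i,c_i))_i$ of the new supervised system. By construction, all $c_i$ are tails of $c_1$. Also $x\in B_1$. This is preserved on observed events by the definition of the transitions, and on unobserved events because $B_1(u,z)$ is closed under the unobserved events that $z$ offers.

Choose $u$ realizing $c_1$. Choose $y_i\in Y_i(P_iu)$ with $([y_i],B_i(P_iu,y_i))=(t_i,B_i)$. By (2), $x|y$ is reachable under the original solution, so it is bisimilar to a state of $R$. By the claim, the new state is $\sim_h$-equivalent to $x|y$. Likewise the new initial state is $\sim_h$-equivalent to $q_0$. Lemma 1 shows that the new supervisors are a solution.

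Finally, the number $N_l$ of $\sim_l$-classes of $\bar S_i$ satisfies $N_0=1$ and $N_{l+1}\le2^{mN_l}$. Hence $2mN_{l+1}\le2^{2mN_l}$, and $N_h\le\mathrm{tow}(m+h)\le\mathrm{tow}(2m)$. Each $\kappa_i$ adds a bounded number of exponentials, which gives the size bound. Enumerating the supervisors within this bound decides the problem and produces a solution when one exists. ∎

### 6.2. Complexity and Supervisor Size

Let $n\ge2$. Take moves $s,g,r_1,r_2$ in a class observed by supervisors 1 and 2. In the constructions below, unspecified transitions are self-loops, and all other supervisors have one state.

We first show that a short formula can compare the two supervisors on a very large set of states. Iterated powersets are used for a similar purpose in product modal logics by Göller, Jung and Lohrey (2015). Here both components must move at once, so we test equality through disjointness.

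Take atoms $p_1,\dots,p_4$ owned by 1 and $q_1,\dots,q_4$ owned by 2. Define

$$\theta_0=\bigwedge_{a=1}^4\neg\Diamond_g(p_a\wedge q_a),\quad\theta_{k+1}=\neg\Diamond_g\theta_k,\qquad m_0=6,\quad m_{k+1}=\binom{m_k}{\lfloor m_k/2\rfloor}.$$

Since $\binom{2t}t\ge2^{t+1}$ for $t\ge3$, induction gives $m_k\ge2\,\mathrm{tow}(k+1)$.

**Lemma 8.** *For every $k$, there are finite labeled automata for supervisors 1 and 2, with states $a_1,\dots,a_{m_k}$ and $b_1,\dots,b_{m_k}$, such that $\theta_k$ holds at $(a_\mu,b_\nu)$ iff $\mu=\nu$.*

**Proof.** For $k=0$, index the states by the 2-subsets $E$ of $\{1,\dots,4\}$. Give $a_E$ one $g$-successor, carrying the $p_a$ with $a\in E$. Give $b_E$ one $g$-successor, carrying the $q_a$ with $a\notin E$.

For $k+1$, index new states by the $\lfloor m_k/2\rfloor$-subsets $E$ of $\{1,\dots,m_k\}$. The $g$-successors of $a_E$ are the old $a_\mu$ with $\mu\in E$. Those of $b_E$ are the old $b_\nu$ with $\nu\notin E$.

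In both cases, the term holds at $(a_E,b_{E'})$ iff $E\subseteq E'$, that is, iff $E=E'$. ∎

Put $A_i=\Diamond_{r_i}\theta_N$ for $i=1,2$. These formulas can represent any two relations between further states of the supervisors, provided supervisor 1 has fewer than $m_N$ further states. To do so, give its $\mu$-th further state the $r_i$-successor $a_\mu$. Give a further state $z$ of supervisor 2 the $r_i$-successors $b_{m_N}$ and all $b_\mu$ whose index corresponds to a state related to $z$ in the $i$-th relation.

**Theorem 4.** *Fix a layered architecture with $n\ge2$. From a deterministic Turing machine $M$ and a number $N$ in unary, one can construct in polynomial time an instance of size $O(N)+|M|^{O(1)}$ with the following property. Suppose $M$ halts on the blank tape after $T$ steps, where $(T+3)^2\le\mathrm{tow}(N)$. Then the instance is solvable iff $M$ accepts, and every solution has $|Y_1|,|Y_2|\ge\log_2(T+1)$.*

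**Proof.** We may assume that $M$ uses cells $0,1,\dots$ and starts at cell 0. Let $c_t(k)$ be the content of cell $k$ at time $t$, including the control state if the head is there. Write $\sqcup$ for the blank and put $c_t(-1)=\sqcup$. Then $c_t(k)=\sqcup$ for $k>t$, and there is a local rule $f$ with

$$c_{t+1}(k)=f(c_t(k-1),c_t(k),c_t(k+1))\qquad(t<T).$$

Supervisor $i\in\{1,2\}$ owns atoms $\mathit{done}_i,\mathit{old}_i,\mathit{first}_i,\mathit{last}_i$. For each cell content $a$ it also owns $[a]_i,[a]_i^-,[a]_i^+$, which describe a cell and its left and right neighbors. The formula $A_i$ will mean that the cell of $i$ is immediately to the left of the cell of $j=3-i$. Apply Lemma 7 with

$$\iota=\mathit{first}_1\wedge[c_0(0)]_1\wedge A_1\wedge\mathit{last}_2\wedge[\sqcup]_2$$

and the following rules, for both $i$ and all contents $a,b,c$.

**(R1)** $\mathit{done}_i\to\mathit{done}_j$. If $a$ contains a nonhalting state, then $[a]_i\to\neg\mathit{done}_i$. If it contains the accepting state, then $[a]_i\to\mathit{done}_i$. If it contains the rejecting state, then $[a]_i$ is forbidden.

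**(R2)** $A_i\wedge[a]_i\to[a]_j^-$, $\quad A_i\wedge[a]_j\to[a]_i^+$, $\quad\mathit{first}_i\to[\sqcup]_i^-$, $\quad\mathit{last}_i\to[\sqcup]_i^+$.

**(R3)** $\neg\mathit{done}_i\to\Diamond\mathit{old}_i$, $\quad\neg\mathit{done}_i\wedge\mathit{last}_i\to\Diamond(\mathit{old}_i\wedge A_i\wedge\mathit{last}_j\wedge[\sqcup]_j)$.

**(R4)** $A_i\to\Box(\mathit{old}_1\wedge\mathit{old}_2\to A_i)$, $\quad\mathit{first}_i\to\Box(\mathit{old}_i\to\mathit{first}_i)$, and

$$[a]_i^-\wedge[b]_i\wedge[c]_i^+\to\Box(\mathit{old}_i\to[f(a,b,c)]_i).$$

Every term has at most five literals, so the instance has the stated size.

(Necessity) In a solution, the rules hold at every pair in $Y_1^t\times Y_2^t$. We show that for each $t\le T$ there is a *row* $z_0,\dots,z_{t+1}$ with these properties:

- $z_k\in Y_{i(k)}^t$, where $i(k)=1$ for even $k$ and $i(k)=2$ for odd $k$;
- $z_k$ carries $[c_t(k)]$, $z_0$ carries $\mathit{first}$, and $z_{t+1}$ carries $\mathit{last}$;
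- $A_{i(k)}$ holds at the pair formed by $z_k$ and $z_{k+1}$.

The term $\iota$ gives a row for $t=0$. Take a row for $t<T$. Its head cell is nonhalting, so by (R1) no state in $Y_1^t$ or $Y_2^t$ carries $\mathit{done}$. By (R2), each $z_k$ carries the correct contents of both neighbors.

By (R3), choose an $s$-successor $z_k'$ of $z_k$ carrying $\mathit{old}$ for each $k\le t$. Apply the second rule of (R3) to the pair formed by $z_t$ and $z_{t+1}$. It yields a successor $z_{t+1}'$ of $z_{t+1}$ carrying $\mathit{old}$, and a blank last cell $z_{t+2}'$ to its right. By (R4), the states $z_0',\dots,z_{t+2}'$ form a row for $t+1$.

The row for $T$ and (R1) show that $M$ accepts, and that every state of $Y_1^T$ and $Y_2^T$ carries $\mathit{done}$. If $Y_i^t=Y_i^{t'}$ with $t<t'\le T$, then $Y_i^{T-t'+t}=Y_i^T$. This is impossible because $\mathit{done}$ does not occur before level $T$. Hence $2^{|Y_i|}\ge T+1$.

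(Sufficiency) Suppose $M$ accepts. For $0\le t\le T$ and $0\le k\le t+1$, give supervisor $i(k)$ a state $(t,k)$. It carries $[c_t(k)]$, $[c_t(k-1)]^-$ and $[c_t(k+1)]^+$. It also carries $\mathit{first}$ iff $k=0$, $\mathit{last}$ iff $k=t+1$, $\mathit{old}$ iff $k\le t$, and $\mathit{done}$ iff $t=T$.

The two initial states lead on $s$ to $(0,0)$ and $(0,1)$. For $t<T$, the state $(t,k)$ leads to $(t+1,k)$, and also to $(t+1,t+2)$ if $k\equiv t\pmod2$. The states $(T,k)$ lead to a sink of their supervisor, which carries only $\mathit{done}$.

Supervisor 1 has at most $(T+3)^2<m_N$ such states. By the construction after Lemma 8, we can make $A_i$ hold exactly between the states $(t,k)$ and $(t,k+1)$ with $i(k)=i$.

For $t\le T$, level $t$ uses exactly the states $(t,k)$, and later levels use the sinks. Rules (R1) and (R2) follow from the labels. Rule (R3) holds because every state paired with $(t,t+1)$ has $(t+1,t+2)$ as a successor when $t<T$. Rule (R4) holds because the only successor of $(t,k)$ that can carry $\mathit{old}$ is $(t+1,k)$. Lemma 7 gives a solution. ∎

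**Proof of Theorem 1(2).** Theorem 3 gives the upper bounds. For hardness, take a language in TOWER and an input $w$. Let $M$ write $w$ and run the decision procedure. Theorem 4 applies with an $N$ that is elementary in $|w|$.

For the size bound, a machine with $O(\log N)$ states can write $N$ in binary, compute $\mathrm{tow}(N+1)$ in unary, and accept. Its running time lies between $\mathrm{tow}(N+1)$ and $\mathrm{tow}(N+O(1))$. Theorem 4, with parameter $N+O(1)$, gives an instance of size $O(N)$ with $|Y_1|,|Y_2|\ge\mathrm{tow}(N)$ in every solution. ∎

## 7. Non-layered Architecture

**Lemma 9.** *A reduced architecture that is not layered has two supervisors, which we rename 1 and 2, satisfying one of the following.*

- **(F1)** *$O_1$ and $O_2$ are incomparable.*
- **(F2)** *$O_1\cap O_2\ne\emptyset$, and $C_1\cap C_2$ contains a disjunctive class.*
- **(F3)** *$O_2\subseteq O_1$, $\ C_2\not\subseteq O_2$, and $O_1\cup C_1\not\subseteq O_2$.*

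**Proof.** If (F1) and (F2) never occur, then the nonempty sets $O_i$ form a chain and Definition 4(3) holds. Let $J=\{j:C_j\not\subseteq O_j\}$. Since the architecture is not layered, either some $j\in J$ has $O_j\subsetneq O_i$ for some $i$, or two distinct $i,j\in J$ have $O_i=O_j$. In both cases (F3) holds with $i,j$ in the roles of $1,2$. ∎

A *tile system* is a finite nonempty set $\mathcal T$ with relations $H_{(1,0)},H_{(0,1)}\subseteq\mathcal T^2$. Let $H_{(0,0)}$ be equality. A *tiling* is a map $\tau:\mathbb Z^2\to\mathcal T$ with $(\tau(z),\tau(z+e))\in H_e$ for all $z$ and these three vectors $e$. By Gurevich and Koryakov (1972), no decidable set contains all tile systems with a doubly periodic tiling while excluding all those with no tiling.

**Theorem 5.** *Fix a reduced architecture that is not layered. From a tile system one can compute an instance that is solvable iff a tiling exists, and that has a finite solution if a doubly periodic tiling exists.*

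**Proof.** As in Pnueli and Rosner (1990), we compare two supervisors at equal or adjacent positions without telling either which comparison is being made. In cases (F2) and (F3), the uncertainty comes from their own choices.

Firstly, we construct two finite *guide* supervisors over a set of moves. Put $E=\{0,1\}^2$. Call $a,b\in\mathbb Z_4^2$ *close* if no coordinate of $a-b$ equals 2. Each guide has state set $\mathbb Z_4^2$ and initial state 0.

A guide *guesses* if, on the move $s$, it goes from $a$ to any element of $a+E$. It *listens* to a family of moves $(u_b)_{b\in\mathbb Z_4^2}$ if $u_b$ takes it from $a$ to $b$ whenever $b\in a+E$. All other transitions are self-loops, and all other supervisors have one state. On moves for which votes are specified below, the unmentioned controllers vote neutrally. All other moves are always enabled.

In each case we define a *round* $\rho(a,b)$.

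*Case (F1).* Take moves $u_a$ of a class in $O_1\setminus O_2$ and $v_b$ of a class in $O_2\setminus O_1$. Guide 1 listens to the $u_a$ and guide 2 to the $v_b$. Put $\rho(a,b)=u_av_b$.

*Case (F2).* Take $s$ of a class in $O_1\cap O_2$, and let both guides guess. For each pair $(a,b)$ that is not close, take a move $v_{ab}$ of the shared disjunctive class. Guide 1 votes for it unless its state is $a$, and guide 2 votes for it unless its state is $b$. Every round is $s$ followed by all the $v_{ab}$ in a fixed order.

*Case (F3).* Take $s$, $u_a$ and $v_a$ of classes in $O_2$, $(O_1\cup C_1)\setminus O_2$ and $C_2\setminus O_2$, respectively. Guide 2 guesses, and votes for $v_a$ iff its state is close to $a$. If supervisor 1 observes the $u_a$, guide 1 listens to them. Otherwise guide 1 guesses, and votes for $u_a$ iff its state is $a$. Put $\rho(a,b)=su_av_a$.

A *track* is a sequence $z_0=0,z_1,\dots,z_N$ in $\mathbb N^2$ with steps in $E$. Two tracks of equal length are *neighbors* if they always differ by at most 1 in each coordinate. Equivalently, their residues $\bar z_l,\bar z_l'$ modulo 4 are always close. So some finite deterministic automaton $D$ generates the prefixes of the strings

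$$\rho(\bar z_1,\bar z_1')\cdots\rho(\bar z_N,\bar z_N')$$

over all neighboring tracks. Add to each state of $D$ a self-loop on a new move $c$, of any class. Let $F$ be the reachable part of $D$ supervised by the guides. Its states are triples $(d,a_1,a_2)$.

The *view* of guide $i$ in a run of $F$ is the sequence of moves that it observes, each paired with the state it enters. In all three cases the construction has two properties.

- **(G1)** Any two neighboring tracks are followed, modulo 4, by a run of $F$ in which the view of each guide depends only on its own track. In (F1), each guide sees only its own moves. In (F2), the string is fixed. In (F3), the string depends only on the first track, and guide 2 sees only $s$.
- **(G2)** Along any run, the guide states lift to positions in $\mathbb N^2$ that differ by at most 2 in each coordinate. Indeed, each guide takes at most one step from $E$ per round, and a round can be completed only with close states. By induction, the difference is at most 1 after each completed round.

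Secondly, we define the instance. Supervisor $i\in\{1,2\}$ owns atoms $[a]_i$ for $a\in\mathbb Z_4^2$ and $[t]_i$ for $t\in\mathcal T$. Call the following terms *forbidden*:

$$\bigwedge_{t\in\mathcal T}\neg[t]_i\quad(i=1,2),\qquad[a]_1\wedge[a+e]_2\wedge[t]_1\wedge[t']_2\quad\text{for }(t,t')\notin H_e.$$

Use the skeleton with automata $D$ and $F$. At $(d,a_1,a_2)$, prescribe that $[a]_i$ has value 1 iff $a=a_i$, and that $\Diamond_c\chi$ has value 0 for every forbidden term $\chi$.

(Necessity) Take a solution, with the labelings of Lemma 5(1). For views $w$ of guide $i$, define states $y_i(w)$ recursively. The empty view gives $y_{0i}$. For a view $w(\sigma,a)$, fix a $\sigma$-successor of $y_i(w)$ that carries $[a]_i$, if there is one.

We claim that if a run of $F$ ends in $r$ with views $w_1,w_2$, then $y_1(w_1)$ and $y_2(w_2)$ are defined and are components of some $y\models r$. This holds for the empty run.

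Extend the run by $r\xrightarrow\sigma r'=(d',a_1',a_2')$. By (K2), some $\sigma$-successor $y''$ of $y$ satisfies $y''\models r'$. By (K1), $y_i''$ carries $[a_i']_i$. If $i$ observes $\sigma$, the state for its extended view is therefore defined, and we substitute it for $y_i''$. Otherwise its view is unchanged and $y_i''=y_i(w_i)$.

Successors form a product set, so the resulting $y'$ is still a $\sigma$-successor of $y$. By (K2), $y'\models r''$ for some $\sigma$-successor $r''$ of $r$. Since $D$ is deterministic and $y_i'$ carries $[a_i']_i$, (K1) forces $r''=r'$. This proves the claim.

Fix $N$. To each $z=(j,k)\in\{0,\dots,N\}^2$ assign the track $l\mapsto(\min(l,j),\min(l,k))$ for $0\le l\le N$. By (G1) it determines a view of guide $i$, and hence a state of supervisor $i$. Fix a $c$-successor $y_i^z$ of that state.

Let $z$ and $z+e$ lie in the square. Their tracks are neighbors. By the claim, $y_1^z$ and $y_2^{z+e}$ are components of a $c$-successor of some $y\models r$, where $r=(d,\bar z,\bar z+e)$. By (K1), this successor satisfies no forbidden term. The only $c$-transition at $r$ is a self-loop, so by (K2) the successor is again related to $r$. Thus it satisfies $[\bar z]_1$ and $[\bar z+e]_2$.

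Each $y_i^z$ therefore carries some tile $\tau_i(z)$, and $(\tau_1(z),\tau_2(z+e))\in H_e$. Taking $e=(0,0)$ gives $\tau_1=\tau_2$, so $\tau_1$ tiles the square. Since $N$ is arbitrary, compactness gives a tiling of the plane.

(Sufficiency) Let $\tau$ be a tiling. Let supervisors 1 and 2 behave as the guides while remembering their lifted positions $z\in\mathbb N^2$. Label position $z$ with $[\bar z]_i$ and $[\tau(z)]_i$, and extend the supervisors by Lemma 5(2).

Relate $y$ to $r$ when both are reached by the same lifted run of $F$. Condition (K2) holds by construction. By (G2), positions whose residues differ by $e$ really differ by $e$, so no forbidden term holds at $y$. Since $y$ is its own only $c$-successor, (K1) holds. Lemma 6 gives a solution. If $\tau$ has period $p$ in both coordinates, positions can be stored modulo $4p$, and the solution is finite. ∎

**Proof of Theorem 1(3).** By Theorem 5, an algorithm for either existence problem would give a decidable set contradicting the theorem of Gurevich and Koryakov. Suppose every solvable instance had a finite solution. Then the tile systems with a tiling would be recursively enumerable. Those without a tiling are recursively enumerable by compactness, which gives the same contradiction. ∎

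**Remark 3.** Under conjunctive fusion, the configurations reached by a given string form a product set. Under disjunctive fusion they need not. In case (F2), all events may be public, yet the pairs of private histories that survive the votes encode a grid. Deterministic supervisors reach at most one configuration per string, so this difference between the two rules is invisible to them.

## 8. Illustrative Examples

**Example 1.** Let $G=s.(a.\mathbf0+b.\mathbf0)$ and $R=s.(a.\mathbf0+b.\mathbf0)+s.\mathbf0$, where $s$ is uncontrollable and all events are observed. One supervisor controlling $a$ and $b$ succeeds by choosing, on $s$, between enabling both and enabling neither.

Now let supervisor 1 control only $a$, and supervisor 2 only $b$. Each needs an enabling and a disabling $s$-successor. Some successor configuration then enables $a$ alone, so there is no solution. Full observation therefore does not reduce the decentralized problem to the centralized one.

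**Example 2.** Let two fully observing supervisors have $C_1=\{k_0,k_1\}$ and $C_2=\{k_0,k_2\}$. By Corollary 1, the control problem is TOWER-complete if $k_0$ is conjunctive and undecidable if $k_0$ is disjunctive.

**Example 3.** Take two conjunctive classes, with $O_1=\{k,k'\}$ and $O_2=\{k\}$. The observations are nested, and all three cases of Theorem 1 occur.

| $C_1$ | $C_2$ | Structure | Control problem |
|---|---|---|---|
| $\{k,k'\}$ | $\{k\}$ | supervisor 2 is dominated | EXPTIME-complete |
| $\{k'\}$ | $\{k\}$ | layered | TOWER-complete |
| $\{k\}$ | $\{k'\}$ | case (F3) | undecidable |

## 9. CONCLUSIONS

This paper classified decentralized bisimilarity control with nondeterministic supervisors under conjunctive, disjunctive and mixed fusion. After dominated supervisors are removed, the problem is decidable exactly for the layered architectures, and exactly there finite supervisors always suffice. In that case it is EXPTIME-complete for one supervisor and TOWER-complete for two or more.

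The lower bounds use nondeterministic plants and event sets that grow with the instance. The classification for deterministic plants, and for a fixed event set, is not addressed here.
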